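# On Sections of Convex Extensions of the TSP Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on the $\mathcal H$-free extension complexity of the TSP are known for particular classes $\mathcal H$ of inequalities in the edge variables. In this article we allow arbitrary convex constraints on arbitrary auxiliary variables. We show that, for a constant $c>0$, every convex set of dimension at most $2^{n^c}$ that projects onto the TSP polytope of $K_n$ has an affine section equal, up to exponentially small error, to the TSP polytope on $\lfloor n^c\rfloor$ cities. If the set is an intersection of a few convex sets, then one of these already has such a section. We also show that the TSP polytope needs formulations of size $2^{n^{\Omega(1)}}$ even when semidefinite, hyperbolic, exponential-cone, polymatroid, matching and comb constraints may all be used together.

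## 1. Introduction

A convex set $Q$ is an extension of a polytope $P$ if some affine map takes $Q$ onto $P$. Projection can create exponentially many facets. This makes extensions useful in optimization, and it also makes lower bounds for them difficult.

Fiorini et al. [8] proved that the TSP polytope has no small linear extension. Lee, Raghavendra and Steurer [12] did the same for semidefinite extensions. Pelleriti and Pokutta [15], building on Kothari and Lin [11], recently raised the semidefinite bound to $2^{\Omega(n)}$.

These theorems do not distinguish the TSP from tractable problems. The perfect matching polytope also needs exponential linear [17] and semidefinite [13] extensions, and some matroid polytopes need nearly exponential ones [15]. For this reason Avis and Tiwary [1] proposed $\mathcal H$-free extension complexity, in which a class $\mathcal H$ of inequalities is left to a separation oracle and only the remainder is charged for. They obtained exponential bounds for the TSP when $\mathcal H$ consists of the subtour inequalities [1], the $2$-matching inequalities or the simple comb inequalities [2].

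An algorithm can do more than this model allows. It can apply its oracles to auxiliary variables, use several oracles at once, and add nonlinear convex constraints. Separate lower bounds for these tools do not obviously say anything about their combination, because an intersection may project onto a much smaller set than any of its members does.

Here we prove a structure theorem that applies to every convex extension of the TSP polytope of subexponential dimension, however it is described. It has three parts.

* Every polytope with a small binary integer formulation, including a smaller TSP polytope, appears up to exponentially small error as a *section* of the extension (Theorem 1).
* If the extension is an intersection of a few convex sets, then a single one of them has such a section (Theorem 2).
* Systems of inequalities with small rectangle covering number can be discarded without losing these sections (Theorem 3).

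Together these give a dichotomy for an arbitrary free class $\mathcal H$ (Theorem 4). Either $\mathcal H$ by itself already cuts out a polynomially smaller TSP polytope, up to exponentially small error, or exponentially large additions are needed to complete it to a formulation. The additions may mix semidefinite, hyperbolic, polymatroid, matching and comb constraints. We know of no earlier lower bound that permits even semidefinite and matching constraints together. Our bounds have the form $2^{n^c}$ for a small constant $c$, so for purely linear or semidefinite programs they are weaker than those quoted above.

Several ideas come from earlier work. That polytopes of problems in NP are projections of faces of TSP polytopes goes back to Yannakakis [21]. Expanding lifted points in a Taylor series is the idea of Scheiderer's proof [19] that some convex sets have no semidefinite extension. We obtain the necessary smoothness from a second moment computation like the one used for subset-sum hashing [9]. Lower bounds for products of small cones were given by Fawzi [6], Averkov [3] and Saunderson [18].

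Section 2 fixes notation, and Section 3 shows why sections are easier to handle than projections. The main lemma is proved in Section 4 and the theorems in Section 5.

## 2. Definitions

We write $\mathrm{TSP}_n$ and $\mathrm{PM}_n$ for the convex hulls of the tours and of the perfect matchings of $K_n$. Logarithms are binary, and error parameters lie in $(0,1]$. The letter $C$ denotes a sufficiently large absolute constant and $\mathrm{poly}$ an absolute polynomial. Both may change between statements.

### 2.1. Approximate sections

For a polytope $T$, let $\mathcal G(T)$ be the set of affine functions $g$ on $\operatorname{aff}T$ with $0\le g\le1$ on $T$. A convex set $\Sigma$ is an *$\varepsilon$-approximation* of $T$ if $T\subseteq\Sigma\subseteq\operatorname{aff}T$ and every $g\in\mathcal G(T)$ is at least $-\varepsilon$ on $\Sigma$. This is the relative distance used in [5].

We call $T$ an *$\varepsilon$-section* of a convex set $K$ if there is an affine map $\iota$ on $\operatorname{aff}T$ such that $\iota^{-1}(K)$ is an $\varepsilon$-approximation of $T$. Approximations are bounded, so $\iota$ is injective. Thus $\iota^{-1}(K)$ is an affine copy of the intersection of $K$ with an affine subspace.

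### 2.2. Polytopes of size $m$

A polytope $T$ has *size $m$* if
$$T=\operatorname{conv}\{\Lambda w: w\in W\},\qquad W=\{w \text{ a 0/1 vector}: Bw=\beta\}\neq\emptyset,$$
where $\Lambda,B,\beta$ are integral, have at most $m$ rows and columns, and have entries of absolute value at most $2^m$.

The product $u=ab$ of two bits is enforced by the equation $a+b=2u+u'$ with a new bit $u'$. Hence $\mathrm{TSP}_\mu$, described by a permutation matrix and products of its entries, has size $\mathrm{poly}(\mu)$. So do
$$\mathrm{PAR}_\mu=\operatorname{conv}\{(t,t^2):t=0,\dots,2^\mu-1\},\qquad \mathrm{CR}_\mu=\{x\in\mathbb R^\mu:\|x\|_1\le1\},$$
$$\mathrm{COR}_\mu=\operatorname{conv}\{xx^{\intercal}:x\in\{0,1\}^\mu\}.$$

### 2.3. Free sums

The *centered copy* of $T$ is its image under $x\mapsto|W|x-\sum_{w\in W}\Lambda w$. The origin is the average of its at most $2^m$ generating points, and so lies in its relative interior. A centered copy $T$ has two properties.

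* **(F1)** An affine function that is nonnegative on $T$ is at most $2^m$ times its value at the origin, throughout $T$.
* **(F2)** Suppose that a convex set $\Sigma$ with $T\subseteq\Sigma\subseteq\operatorname{aff}T$ is not an $\varepsilon$-approximation of $T$. Then there are $p\in T$ and a linear function $\ell$ with $\ell\le1$ on $T$, $\ell(p)=1$ and $(1+\varepsilon)p\in\Sigma$.

For (F2), note that $\Sigma$ has a point outside $(1+\varepsilon)T$. Take $p$ where the ray from the origin to this point leaves $T$, and let $\ell$ support $T$ at $p$.

The *free sum* $T_1\oplus\dots\oplus T_s$ is the convex hull of centered copies of the $T_i$ placed in disjoint blocks of coordinates. If each $T_i$ has size $m$, the free sum has size $\mathrm{poly}(sm)$: add $s$ selector bits that sum to one, and multiply block $i$ by the $i$-th selector.

### 2.4. Covering numbers

Let $\mathcal H$ be a finite system of affine inequalities $h\ge0$ that are valid on a set $X$. Let $P_{\mathcal H}$ be its solution set. The *covering number* $\operatorname{rc}(\mathcal H,X)$ is the least number of product sets, called rectangles, whose union is
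$$\{(h,y)\in\mathcal H\times X:h(y)>0\}.$$

This number is subadditive in $\mathcal H$. It does not grow when we pass to nonnegative combinations of inequalities or convex combinations of points. Indeed, each rectangle extends to all combinations that give positive weight to one of its members.

## 3. Motivation

The polygon $\mathrm{PAR}_\mu$ is a projection of a polytope with $O(\mu)$ facets [4]. To obtain it as a section is exponentially harder, even with nonlinear constraints. We say that a set has *degree $\Delta$* if it is defined by a Boolean combination of polynomial inequalities whose degrees sum to at most $\Delta$.

**Proposition 1.** *If $\mathrm{PAR}_\mu$ is a $4^{-\mu-2}$-section of a convex set $K$ of degree $\Delta$, then $2\Delta\ge2^\mu-2$.*

*Proof.* Let $\iota$ give the section, and put $\gamma(t)=(t,t^2+\frac18)$. Fix an integer $j$ with $1\le j\le2^\mu-2$. The point $\gamma(j)$ lies in the polygon. The affine function with value $4^{-\mu}(t-j)(t-j-1)$ at $(t,t^2)$ belongs to $\mathcal G(\mathrm{PAR}_\mu)$, and it equals $-4^{-\mu}/8$ at $\gamma(j+\frac12)$.

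So $\iota\gamma(j)\in K$ and $\iota\gamma(j+\frac12)\notin K$. Some defining polynomial that is not identically zero along $\iota\gamma$ must therefore have a root in $[j,j+\frac12]$. There are at most $2\Delta$ such roots in all. ∎

Arbitrary convex constraints in few dimensions are just as easy to treat.

**Proposition 2.** *Let $K$ be the intersection of $s$ affine preimages of convex subsets of $\mathbb R^\kappa$. If $\mathrm{CR}_\mu$ is a $\frac1{4\mu}$-section of $K$, then $s(\mu+1)^\kappa\ge2^\mu$.*

*Proof.* Pull the $s$ constraints back to $\mathbb R^\mu$. For each $\sigma\in\{\pm1\}^\mu$, the function $(1-\sigma^{\intercal}x)/2$ shows that the point $p=(1+1/\mu)\sigma/\mu$ violates one of them. Choose $a$ with $a^{\intercal}p=1$ and $a^{\intercal}x\le1$ on that constraint.

Then $\|a\|_\infty\le1$ and $a^{\intercal}\sigma>\mu-1$, so $a$ lies in the open orthant of $\sigma$. It also lies in a subspace of dimension at most $\kappa$ determined by the constraint. Such a subspace meets at most $\sum_{i\le\kappa}\binom\mu i\le(\mu+1)^\kappa$ open orthants. ∎

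Neither argument survives projection. Our plan is to show that every extension of the TSP polytope is forced to have these sections anyway.

## 4. Main Tools

### 4.1. Two known results

The first is the standard reduction to Hamiltonian cycle, in the form used in [8]. The number of vertices can be increased at will by subdividing an edge that every tour uses.

**Proposition 3 ([8, 21]).** *For every 3-CNF formula $\varphi$ and every $n\ge\mathrm{poly}(|\varphi|)$, there is a spanning subgraph $\Gamma$ of $K_n$ with one marked edge per variable, such that the restrictions of the tours of $\Gamma$ to the marked edges are exactly the satisfying assignments of $\varphi$.*

**Proposition 4 ([10]).** *At least $(3/2)^\mu$ rectangles are needed to cover exactly the pairs $a,x\in\{0,1\}^\mu$ with $(1-a^{\intercal}x)^2>0$.*

### 4.2. Encoding a polytope by fourth moments

We first represent the generating points of $T$ by random integer vectors. Polynomials of degree four can express every valid inequality of $T$ on these vectors. Their expectations, however, depend only affinely on the encoded point.

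**Lemma 1.** *Let $T$ have size $m$. There are $d\le3m+3$ and random vectors $Y_u\in\mathbb Z^d$, for $u\in W$, with $\|Y_u\|_1\le2^{\mathrm{poly}(m)}$ and with the following properties.*

1. *For every polynomial $P$ of degree at most four, $\mathbb E\,P(Y_u)$ is an affine function of $\Lambda u$.*
2. *For every $g\in\mathcal G(T)$ there is a polynomial $f_g$ of degree at most four, with coefficients bounded by $2^{\mathrm{poly}(m)}$, such that $f_g\ge0$ on $\mathbb Z^d$ and $\mathbb E f_g(Y_u)=g(\Lambda u)$ for all $u\in W$.*

*Proof.* Write $y=(x,w',w'',p_1,p_2,p_3)$, and call all coordinates outside $x$ *bit coordinates*. We sample $Y_u$ as follows.

* Choose $w\in W$ uniformly and set $x=\Lambda w$.
* Choose a uniform 0/1 vector $w'$ and set $w''=w+w' \bmod 2$.
* Choose $(p_1,p_2,p_3)$ uniformly among the 0/1 triples of odd weight if $w=u$, and among those of even weight otherwise.

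Any two of the $p_j$ are uniform and independent of $(x,w',w'')$. So a monomial that omits some $p_j$ has an expectation independent of $u$. Every other monomial of degree at most four reduces to $p_1p_2p_3$ times $1$, a coordinate $x_i$, or a coordinate of $w'$ or $w''$. Its expectation is $1/(4|W|)$ times $1$, $(\Lambda u)_i$ or $\frac12$, respectively. This proves (1).

For (2), use Cramer's rule to extend $g$ to the whole space with coefficients bounded by $2^{\mathrm{poly}(m)}$. Then $|g(x)|\le M(1+\|x\|)$ in the Euclidean norm, with $M=2^{\mathrm{poly}(m)}$. Let $\bar w_i=w'_i+w''_i-2w'_iw''_i$, and put
$$\rho(y)=(1+\|y\|^2)\sum_z z(z-1)+\|x-\Lambda\bar w\|^2+\|B\bar w-\beta\|^2,$$
where $z$ runs over the bit coordinates. This polynomial has degree four, takes nonnegative integer values on $\mathbb Z^d$, and vanishes on the support of every $Y_u$.

We claim that $p_1p_2p_3\,g(x)+M'\rho(y)\ge0$ on $\mathbb Z^d$ for some $M'=2^{\mathrm{poly}(m)}$. There are three cases.

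* If $\rho(y)=0$, then $x\in T$ and the $p_j$ are 0 or 1, so the first term is nonnegative.
* If some bit coordinate is neither 0 nor 1, then $\sum_z z(z-1)\ge\frac12\max_z z^2\ge\frac12|p_1p_2|$. Also $|p_3g(x)|\le2M(1+\|y\|^2)$. So the first term has absolute value at most $4M\rho(y)$.
* Otherwise all bit coordinates are 0 or 1 and $\rho(y)\ge1$. Then $\|x\|\le\|\Lambda\bar w\|+\rho(y)$, so the first term has absolute value at most $2^{\mathrm{poly}(m)}\rho(y)$.

Now take $f_g=4|W|\,\bigl(p_1p_2p_3\,g(x)+M'\rho(y)\bigr)$. ∎

### 4.3. Averages over random fibers

Let $L$ be a positive integer, $q=2^L$ and $r=125L$. Let $A$ be uniform in $\{0,\dots,q-1\}^{d\times r}$. For an arbitrary function $v:\mathbb Z^d\times\{0,1\}^r\to[-1,1]$, put
$$v_A(y)=2^{-r}\sum_{b\in\{0,1\}^r}v(y+Ab,\,b).$$

Let $D_i$ be the forward difference in the $i$-th coordinate of $\mathbb Z^d$. Let $P_{v,A}$ be the polynomial of degree at most four whose differences of orders $0,\dots,4$ at the origin agree with those of $v_A$. It depends linearly on $v$.

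**Lemma 2.** *For every $y\in\mathbb Z^d$,*
$$\mathbb E_A\,|v_A(y)-P_{v,A}(y)|\le2^7\,\|y\|_1^5\,q^{-5}.$$

*Proof.* Let $D=D_{i_1}\cdots D_{i_5}$. For independent uniform $b,b'$ we have
$$\mathbb E_A(Dv_A(y))^2=\mathbb E_{b,b'}\,\mathbb E_A\bigl[Dv(y+Ab,b)\,Dv(y+Ab',b')\bigr].$$

Call $(b,b')$ *good* if $(b_j,b'_j)$ equals $(1,0)$ for at least five indices $j$ and equals $(0,1)$ for at least five indices. Splitting the indices into five equal groups shows that a pair fails to be good with probability at most $10(3/4)^{25L}\le10q^{-10}$. For such a pair the product in brackets is at most $2^{10}$.

For a good pair, select five indices of each kind and fix all other columns of $A$. The two factors are now independent. If $|\phi|\le M$ and $a$ is a random column, telescoping gives
$$|\mathbb E_a\,D_i\phi(y+a)|\le2M/q.$$
Using one column for each of the five differences, we find that each factor has expectation at most $(2/q)^5$ in absolute value. Therefore
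$$\mathbb E_A(Dv_A(y))^2\le11\cdot2^{10}q^{-10},\qquad\text{and so}\qquad\mathbb E_A|Dv_A(y)|\le2^7q^{-5}.$$

All differences of $v_A-P_{v,A}$ of order at most four vanish at the origin. Telescope five times along shortest lattice paths from the origin. This writes $v_A(y)-P_{v,A}(y)$ as a signed sum of at most $\|y\|_1^5$ fifth differences of $v_A$, taken at points that do not depend on $A$. ∎

### 4.4. Straightening an extension

Let $\pi$ be an affine map from $\mathbb R^N$ to the edge space of $K_n$. Suppose that one preimage has been chosen for every tour. We call these points the *lifted tours*, and write $X$ for their convex hull.

Given a polytope $T$ and an error $\delta$, we look for an affine map $\iota:\operatorname{aff}T\to\operatorname{aff}X$, points $V_u\in X$ for $u\in W$, and affine functions $F_g$ on the edge space for $g\in\mathcal G(T)$. They should satisfy the following conditions.

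* **(C1):** $\iota(T)\subseteq X$.
* **(C2):** $0\le F_g\le2^{n/2}$ on $\mathrm{TSP}_n$.
* **(C3):** $F_g(\pi V_u)=g(\Lambda u)$.
* **(C4):** If $G$ is affine and $0\le G\le F_g\circ\pi$ on $X$, then $|G(\iota(\Lambda u))-G(V_u)|\le\delta$.

Taking $G=F_g\circ\pi$ and using convexity, these conditions imply
$$|F_g\circ\pi\circ\iota-g|\le\delta\quad\text{on }T.\tag{1}$$

The main lemma says that the conditions can always be met. The reason is that the functions $F_g$ have range about $q^4$, while the error in Lemma 2 is about $q^{-5}$.

**Lemma 3.** *If $T$ has size $m$ and $n\ge(m+\log(N/\delta))^C$, then conditions (C1)–(C4) can be satisfied.*

*Proof.* Note that $N\ge\dim\mathrm{TSP}_n\ge n$. Take $Y_u$ and $f_g$ from Lemma 1, with $\|Y_u\|_1\le R=2^{\mathrm{poly}(m)}$. The parameter $L$ of Lemma 2 will be fixed at the end, and will satisfy $q\ge R$.

*The tours.* Let $J$ be the least integer with $2^J\ge2rq$. Encode the pairs $(z,b)$, where $z\in[-2^J,2^J)^d$ is integral and $b\in\{0,1\}^r$, by $d(J+1)+r$ bits, writing each $z_i+2^J$ in binary. Take a formula with one variable for each product of at most four of these bits, and with clauses that enforce the products. Let $\Gamma$ be the graph given by Proposition 3.

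For each pair $(z,b)$ choose a tour of $\Gamma$ that encodes it, and let $t(z,b)$ be the corresponding lifted tour. For $z$ out of range, let $t(z,b)$ be any lifted tour.

*Coordinates.* Among the simplices spanned by lifted tours, choose one of maximum volume in $\operatorname{aff}X$. Call its vertices $t_0,\dots,t_k$, where $k\le N$. By maximality, its barycentric coordinates $\lambda_0,\dots,\lambda_k$ have absolute value at most one on $X$.

Apply Lemma 2 to the functions $v_j=\lambda_j\circ t$, and define
$$V_u=\mathbb E_{Y_u,b}\;t(Y_u+Ab,\,b).$$
By Lemma 1(1), there are affine functions $\alpha_j$ with $\alpha_j(\Lambda u)=\mathbb E\,P_{v_j,A}(Y_u)$. Write
$$\lambda_j(V_u)=\alpha_j(\Lambda u)+\eta_j(u).$$
Summing the bound of Lemma 2 over $j$ and $u$, we can fix one matrix $A$ for which
$$|\eta_j(u)|\le\tau:=2^7(N+1)\,2^mR^5q^{-5}\qquad\text{for all }j,u.$$
Since $\sum_jv_j=1$, we have $\sum_j\alpha_j=1$ on $\operatorname{aff}T$ and $\sum_j\eta_j(u)=0$.

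*The affine map.* Put
$$\iota(x)=\frac{\sum_j(\alpha_j(x)+\tau)\,t_j}{1+(k+1)\tau}.$$
Then
$$\iota(\Lambda u)=\frac{V_u+\sum_j(\tau-\eta_j(u))\,t_j}{1+(k+1)\tau}.\tag{2}$$
This is a convex combination of points of $X$, which proves (C1).

*The inequalities.* The polynomial $f_g(z-Ab)$ is nonnegative for every encoded pair, and it has degree at most four in the bits. The absolute values of its coefficients sum to at most $S=2^{\mathrm{poly}(m)}(rq)^4$. Replace each nonconstant monomial by the variable of its marked edge. Then add $S$ times the sum of the variables of the edges outside $\Gamma$. Call the result $F_g$.

On $\mathrm{TSP}_n$ we have $0\le F_g\le(n+1)S$. For $y$ in the support of $Y_u$, the vector $y+Ab$ is in range, and $F_g$ has value $f_g(y)$ at the tour encoding $(y+Ab,b)$. So Lemma 1(2) gives (C3).

In (2), the total weight outside $V_u$ is at most $(N+1)\tau$. Hence the difference in (C4) is at most
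$$(N+1)\tau\,(n+1)S\le2^{\mathrm{poly}(m)}N^3L^4\,2^{-L}.$$
This is at most $\delta$ for a suitable $L=\mathrm{poly}(m)+O(\log(N/\delta))$. With this choice, both the length of the formula and $\log((n+1)S)$ are polynomial in $m+\log(N/\delta)$. So for large $C$, Proposition 3 applies and (C2) holds. ∎

### 4.5. Sections of intersections

The facets of a polytope may be shared out among several constraints in any way. A free sum forces one constraint to take care of an entire summand.

**Lemma 4.** *Let $T_1,\dots,T_s$ have size $m$, let $K_1,\dots,K_s$ be convex, and put $\delta=\varepsilon/(s2^{m+2})$. If $T_1\oplus\dots\oplus T_s$ is a $\delta$-section of $K_1\cap\dots\cap K_s$, then $T_i$ is an $\varepsilon$-section of $K_i$ for some $i$.*

*Proof.* Let $\iota$ give the section. Each set $\Sigma_i=\iota^{-1}(K_i)$ contains the free sum. Suppose that the conclusion fails. Applying (F2) to $\Sigma_i\cap\operatorname{aff}T_i$, we obtain $p_i$ and $\ell_i$ with $(1+\varepsilon)p_i\in\Sigma_i$. Let
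$$p=\frac{p_1+\dots+p_s}{s-1+(1+\varepsilon)^{-1}}.$$
For every $i$, this point is a convex combination of $(1+\varepsilon)p_i$ and the other $p_j$. So it lies in every $\Sigma_i$.

By (F1), the function $g=2^{-m}(1-\sum_i\ell_i)$ takes values in $[0,1]$ on the free sum. But $g(p)\le-2^{-m}\varepsilon/(2s)<-\delta$, a contradiction. ∎

## 5. Applications

### 5.1. Sections of arbitrary convex extensions

**Theorem 1.** *Let $Q\subseteq\mathbb R^N$ be a convex set that maps affinely onto $\mathrm{TSP}_n$, or onto a $2^{-n}$-approximation of it. If $n\ge(m+\log(N/\varepsilon))^C$, then every polytope $T$ of size $m$ is an $\varepsilon$-section of $Q$.*

*Proof.* Choose lifted tours in $Q$ and apply Lemma 3 with $\delta=\varepsilon/4$. By (C1), the set $\Sigma=\iota^{-1}(Q)$ contains $T$.

Fix $x\in\Sigma$. Let $-\sigma$ be the minimum of $g(x)$ over the compact set $\mathcal G(T)$, and let $g$ attain it. Put $\tilde g=F_g\circ\pi\circ\iota$. By (C2), we have $\tilde g(x)\ge-2^{-n/2}\ge-\delta$.

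By (1), the function $(\delta+g-\tilde g)/(2\delta)$ also belongs to $\mathcal G(T)$. Its value at $x$ is therefore at least $-\sigma$. This gives
$$-\sigma=g(x)\ge\tilde g(x)-\delta-2\delta\sigma\ge-2\delta(1+\sigma),$$
and so $\sigma\le4\delta=\varepsilon$. ∎

**Theorem 2.** *Suppose that the set $Q$ in Theorem 1 is an intersection of convex sets $Q_1,\dots,Q_s$, and that $n\ge(sm+\log(N/\varepsilon))^C$. Then for any polytopes $T_1,\dots,T_s$ of size $m$, there is an $i$ such that $T_i$ is an $\varepsilon$-section of $Q_i$.*

*Proof.* Apply Theorem 1 to the free sum, and then apply Lemma 4. ∎

In particular, for a small constant $c>0$, suppose that $s\le n^c$ and $N\le2^{n^c}$, and put $k=\lfloor n^c\rfloor$. Then $\mathrm{TSP}_k$ is a $2^{-k}$-section of a single $Q_i$.

### 5.2. Discarding systems with small covering number

The covering number depends only on which slacks are exactly zero, so we cannot use it with an approximate section alone. We use the exact identity (C3) as well.

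**Theorem 3.** *Let $K\subseteq\mathbb R^N$ be convex and let $\mathcal H$ be a finite system of inequalities. Suppose that $K\cap P_{\mathcal H}$ is an extension of $\mathrm{TSP}_n$, and that $\operatorname{rc}(\mathcal H,X)\le N$ for some choice of lifted tours in it. If $n\ge(m+\log(N/\varepsilon))^C$, then every polytope $T$ of size $m$ is an $\varepsilon$-section of $K$ alone.*

*Proof.* Let $\mu=\lceil2\log(N+1)\rceil$, so that $(3/2)^\mu>N+1$. Let $m'=m+\mathrm{poly}(\mu)$ bound the sizes of $T$ and $\mathrm{COR}_\mu$, and identify both polytopes with their centered copies. Put
$$Z=\mu^22^{m'},\qquad\delta=\frac{\varepsilon}{2^{m'+3}Z}.$$
Apply Lemma 3 to $T\oplus\mathrm{COR}_\mu$.

Suppose that $T$ is not an $\varepsilon$-section of $K$. By (F2), there are $p\in T$ and $\ell$ such that $\ell\le1$ on $T$, $\ell(p)=1$ and $\iota((1+\varepsilon)p)\in K$.

Fix $a\in\{0,1\}^\mu$. Let $h_a$ be the affine function on $\mathrm{COR}_\mu$ with value $(1-a^{\intercal}x)^2$ at the vertex corresponding to $x$. On the free sum define
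$$g_a(\xi_1,\xi_2)=h_a(\xi_2)-h_a(0)\,\ell(\xi_1).$$
It vanishes at $p$, and by (F1) it takes values in $[0,Z]$. Let $F=Z\cdot F_{g_a/Z}\circ\pi$.

The function $F$ is nonnegative on $K\cap P_{\mathcal H}$. Within $\operatorname{aff}X$, both $K$ and $P_{\mathcal H}$ contain the relative interior of $X$. So convex duality [16, Corollary 16.4.1] gives affine functions $G_a,G'_a$ on $\operatorname{aff}X$ with
$$F=G_a+G'_a,\qquad G_a\ge0\text{ on }K\cap\operatorname{aff}X,\qquad G'_a\ge0\text{ on }P_{\mathcal H}\cap\operatorname{aff}X.$$
In particular, $0\le G_a\le F$ on $X$.

We show that $G_a$ is negligible. By (1), we have $G_a(\iota(p))\le Z\delta$. Since
$$0\le G_a(\iota((1+\varepsilon)p))=(1+\varepsilon)\,G_a(\iota(p))-\varepsilon\,G_a(\iota(0)),$$
it follows that $G_a(\iota(0))\le2Z\delta/\varepsilon$. For each $x\in\{0,1\}^\mu$, write $V_x$ for one of the points $V_u$ that correspond to the vertex $x$ of $\mathrm{COR}_\mu$. By (F1) and (C4),
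$$G_a(V_x)\le2^{m'+1}Z\delta/\varepsilon+Z\delta<1.$$

By (C3), the nonnegative numbers $G_a(V_x)$ and $G'_a(V_x)$ sum to the integer $(1-a^{\intercal}x)^2$. Hence
$$G'_a(V_x)>0\iff(1-a^{\intercal}x)^2>0.$$
By Farkas' lemma, $G'_a$ agrees on $\operatorname{aff}X$ with a nonnegative combination of the members of $\mathcal H$ and the constant $1$. So these pairs $(a,x)$ are covered exactly by $N+1$ rectangles. This contradicts Proposition 4. ∎

### 5.3. $\mathcal H$-free extension complexity

Consider formulations of $\mathrm{TSP}_n$ in variables $y\in\mathbb R^N$, with projection $\pi$. A *standard constraint* has the form $\phi(y)\in K$, where $\phi$ is any affine map and $K$ is of one of the following kinds.

* **(a)** A convex set of degree at most $N$.
* **(b)** Any convex subset of $\mathbb R^\kappa$, where $\kappa\le\log N$.
* **(c)** A polytope with at most $N$ edge directions, or the cone over such a polytope.
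* **(d)** A polytope $\mathrm{PM}_k$ with $k\le N$, or the cone over it.
* **(e)** The solution set of all comb inequalities of $K_n$. In this case we require $\phi=\pi$.

Kind (a) includes the semidefinite cone of order $k$ and every hyperbolicity cone of degree $k$, for $k\le\sqrt N$. These cones are defined by the signs of the coefficients of the characteristic polynomial. Hyperbolicity cones need not have any semidefinite extension [14]. Kind (b) includes the exponential and power cones. Kind (c) includes every polymatroid on at most $\sqrt N$ elements, since its edges are parallel to vectors $e_i$ or $e_i-e_j$ [20].

**Lemma 5.** *A standard constraint of kind (c), (d) or (e) that holds on $X$ is described by a system with covering number $N^{O(1)}$ on $X$.*

*Proof.* For (c), describe the polytope by inequalities $h\ge0$ that have minimum zero on it. If $h(y)>0$, then $y$ is a convex combination that gives positive weight to a vertex where $h>0$. Some edge leaving this vertex decreases $h$, and its direction is also feasible at $y$. Conversely, a feasible direction at $y$ that decreases $h$ shows that $h(y)>0$. So one rectangle for each oriented edge direction suffices.

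For (d), an odd set inequality has positive slack at a matching exactly when at least two matching edges cross the set. This gives the known cover by $O(k^4)$ rectangles [7]. In both (c) and (d), passing to the cone adds one rectangle, for the homogenizing coordinate.

For (e), take a comb with handle $H$ and disjoint teeth $T_1,\dots,T_k$, each meeting both $H$ and its complement. Let $E_0$ be the set of edges of $\delta(H)$ that lie inside no tooth. The slack of the comb inequality is
$$x(\delta(H))+\sum_ix(\delta(T_i))-3k-1=x(E_0)+\sum_S\Bigl(\tfrac12x(\delta(S))-1\Bigr)-1,$$
where $S$ runs over the $3k$ sets $T_i$, $T_i\cap H$ and $T_i\setminus H$.

At a tour, $\frac12x(\delta(S))$ is the number of maximal segments of the tour in $S$. So the slack is positive exactly when the edges in $E_0$ and the extra segments number at least two in total. An edge is witnessed by two adjacent cities. One or two extra segments in $S$ are witnessed by four or six cities that alternate between $S$ and its complement.

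Thus positive slack is always forced by the cyclic order of at most eight cities, with some pairs marked as adjacent. This gives $O(n^8)$ rectangles. ∎

We can now leave an arbitrary convex set free. It may be, for example, the solution set of any class $\mathcal H$ of inequalities in the extended space.

**Theorem 4.** *There is a constant $c>0$ such that the following holds for all large $n$, with $k=\lfloor n^c\rfloor$ and $N=2^k$. Let $R\subseteq\mathbb R^N$ be any convex set. If adding at most $N$ standard constraints to $R$ gives an extension of $\mathrm{TSP}_n$, then $\mathrm{TSP}_k$ is a $2^{-k}$-section of $R$.*

*Proof.* Let $K_1$ and $K_2$ be the intersections of the constraints of kinds (a) and (b), respectively. Then $K_1$ has degree at most $N^2$. By Lemma 5, the remaining standard constraints form a system with covering number $N^{O(1)}$.

Put $\mu=k^2$ and $\varepsilon=4^{-\mu-2}$. After adding unused variables, we apply Theorem 3 to the convex set $R\cap K_1\cap K_2$ and the polytope
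$$\mathrm{TSP}_k\oplus\mathrm{PAR}_\mu\oplus\mathrm{CR}_\mu,$$
with the error required by Lemma 4. The size of this polytope and the logarithm of the inverse error are $\mathrm{poly}(k)$, so the theorem applies if $c$ is small.

Lemma 4 leaves three possibilities.

* $\mathrm{PAR}_\mu$ is an $\varepsilon$-section of $K_1$. Proposition 1 excludes this, since $2N^2<2^\mu-2$.
* $\mathrm{CR}_\mu$ is an $\varepsilon$-section of $K_2$. Proposition 2 excludes this, since $N(\mu+1)^k<2^\mu$.
* $\mathrm{TSP}_k$ is an $\varepsilon$-section of $R$.

The last possibility therefore holds, and $\varepsilon\le2^{-k}$. ∎

A $2^{-k}$-approximation of $\mathrm{TSP}_k$ determines the optimal tour length, by rounding, for all integer weights in $[0,2^k/k)$. So a class of inequalities can be completed to a small formulation only if a section of it already solves a smaller TSP without further constraints.

#### Mixed formulations

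**Corollary 1.** *For large $n$ and $N=2^{\lfloor n^c\rfloor}$, no system of at most $N$ standard constraints in at most $N$ variables defines an extension of $\mathrm{TSP}_n$.*

*Proof.* Take $R=\mathbb R^N$ in Theorem 4. This set has no bounded section of positive dimension. ∎

#### Comb inequalities

**Corollary 2.** *Let $P$ be obtained from $\mathrm{TSP}_n$ by deleting all comb inequalities. If an extension of $P$ is defined by at most $N$ standard constraints in at most $N$ variables, then $N=2^{n^{\Omega(1)}}$.*

*Proof.* Adding one constraint of kind (e) gives an extension of $\mathrm{TSP}_n$, and Corollary 1 applies. ∎

We do not claim that standard constraints suffice for every polytope with a polynomial time optimization algorithm. Two questions remain open: whether Corollary 1 holds with $N=2^{\Omega(n)}$, and whether the bound on the dimension in Theorem 1 can be removed.
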